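# OPTIMAL SEARCHER PATHS AND DIVISIBLE EFFORT FOR DIFFUSING TARGETS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher of bounded speed looks for a target in the plane, using a sensor of bounded range whose detection rate is a nonincreasing function of distance. The target's path may have any law absolutely continuous with respect to Brownian motion started from Lebesgue measure. We prove that, as the range shrinks and the speed grows under Brownian scaling, the optimal value of the searcher path problem converges to that of the convex problem with infinitely divisible effort and exponential detection. The correct effort rate is identified by a second theorem: among paths of bounded speed, the straight line maximizes the expected area of the Wiener sausage. For a fixed searcher and a purely Brownian target, whose initial distribution has unbounded support and finite moments, we deduce the exponent at which the optimal failure probability decays.

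*Key words.* Optimal search, searcher path problem, Wiener sausage.

**1. Introduction.** We compare two ways of planning a search for a moving target. In the *searcher path problem* one chooses a path of bounded speed for a sensor. In the *allocation problem* one spreads effort over the plane at a given total rate, and takes the probability of failure to be an exponential function of the effort that falls on the target. The first is the problem a searcher faces. The second is convex and well understood. We show that for diffusing targets they have the same optimal value in the limit of small range and high speed.

The exponential law goes back to Koopman's random search formula [9]. Optimality conditions for allocations were found by Hellman [8], Brown [2] and Stone [16]. Stromquist and Stone [17] unified them, treated mean time and expected return, and pointed out how little was known by comparison about paths. For paths, Lukka [11] gave necessary conditions, Stewart [15] and Eagle and Yee [4] gave branch-and-bound methods for discrete versions, and Trummel and Weisinger [20] proved the discrete problem NP-hard. To our knowledge there is no earlier theorem identifying the optimal value of the path problem for a diffusing target with that of an allocation problem.

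There are reasons to doubt such an identification. Against a stationary target a systematic path does better than the exponential law. A diffusing target can also wander into the sensor from the side, so the effort rate is not simply speed times width, and it may depend on the shape of the path.

In §2 we show that no path sweeps more area, on average, than a straight line at full speed. This defines a sweep rate $\kappa$. In §3 we show that, in the limit, no path does better than allocations of rate $\kappa$. In §4 we construct paths that do as well as any such allocation. The resulting equality, Theorem 3, is the main result. It allows non-Markov targets and covers detection probability, mean time, and returns that decrease with time. In §5 we apply it to a long search by a fixed searcher, and §6 contains examples.

Peres and Sousi [13] proved that standing still *minimizes* the expected Wiener sausage. Our proof in §2 combines two-point reflection, as in Burchard and Schmuckenschläger [3], with the polygon flips of Erdős and Sz.-Nagy [18]. Without diffusion, straight-line optimality follows from the Kneser–Poulsen theorem of Bezdek and Connelly [1]; Treeby and Wang [19] use a Kneser–Poulsen inequality in this way for an escape problem. The replacement of small traps by a potential is familiar for fixed obstacles (Rauch and Taylor [14]). Here there is one trap, and its motion is arbitrary. The calculation for allocations in §5 is of the kind made by Harrell [7] and Egnell [5], in which an extremal potential lies where the ground state is flat. Our concern is to show that it governs paths.

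The results are restricted to the plane and to constant isotropic diffusion. We obtain no rate of convergence in §3. For that reason the lower bound in §5 is sharp only in the exponent, and one critical case in §6 remains undecided.

**2. Straight paths and the sweep rate.** Let $w:[0,\infty)\to[0,\infty]$ be nonincreasing, positive near $0$, and zero on $[\rho,\infty)$. Fix $V>0$. A *path* is a plane curve $\gamma$ with Lipschitz constant at most $V$. Given the target's trajectory $X$, the probability of no detection before time $t$ is

$$M_t[\gamma]=\exp\Big(-\int_0^t w(|X_s-\gamma_s|)\,ds\Big).\tag{1}$$

The *definite range law* is the case $w=\infty$ on $[0,\rho)$.

Let $p_t$ be the normal density with covariance $tI$, and let $P_t$ be convolution with $p_t$. Let $E_x$ denote expectation for standard Brownian motion started at $x$, and let $\mathbf W$ be the $\sigma$-finite Wiener measure whose initial distribution is Lebesgue measure. The disc of radius $R$ about the origin is $D_R$. Constants $C,c>0$ may change from line to line.

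The *area swept* by a path on $[0,\ell]$ is

$$A[\gamma]=\int(1-M_\ell[\gamma])\,d\mathbf W.$$

For the definite range law this is the expected area of the Wiener sausage with drift $\gamma$. Write $A(\ell)$ for its value on a straight path at speed $V$. This is finite, and it is subadditive in $\ell$ because Brownian motion preserves Lebesgue measure. Define the *sweep rate*

$$\kappa=\lim_{\ell\to\infty}A(\ell)/\ell=\inf_{\ell>0}A(\ell)/\ell.\tag{2}$$

To see that $\kappa>0$, let $\zeta$ be the integral in (1) for the straight path, with $w$ replaced by $\min(w,1)$ and $t=\ell$. Then $\int\zeta\,d\mathbf W=c\ell$. Also $\int\zeta^2d\mathbf W\le C\ell$, since Brownian motion with drift spends a bounded mean time in a disc. Hence $A(\ell)\ge(\theta c-\theta^2C/2)\ell$ for $0<\theta\le1$.

THEOREM 1. *Every path $\gamma$ on $[0,\ell]$ satisfies $A[\gamma]\le A(\ell)$.*

PROOF. Except at countably many radii, $w$ is an increasing limit of Lipschitz nonincreasing functions vanishing on $[\rho,\infty)$. Almost surely $|X_s-\gamma_s|$ spends no time at those radii. By monotone convergence we may therefore assume that $w$ is Lipschitz.

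Let $n$ be even, $h=\ell/n$, and $k(x)=e^{-hw(|x|)}$. A *chain* is a sequence $z=(z_0,\dots,z_n)$ with $|z_{i+1}-z_i|=Vh$. Its *span* is $|z_n-z_0|$. Put

$$A_n(z)=\int\Big(1-\prod_{i=0}^n k(X_{ih}-z_i)\Big)\,d\mathbf W .$$

Translating $w(|\cdot|)$ by $y$ changes it by at most $C|y|$ in $L^1$. It follows that $A_n$ is continuous, and that

$$|A_n(z)-A[\gamma]|\le C\sqrt h\quad\text{if } |z_i-\gamma_{ih}|\le2Vh\text{ for all }i.\tag{3}$$

Such a chain exists: take $z_i=\gamma_{ih}$ for even $i$, and choose each remaining point at distance $Vh$ from its two neighbors. It is thus enough to show that the straight chain maximizes $A_n$.

Suppose a line $\Lambda$ passes through $z_j$, where $0<j<n$, and the whole chain lies in one closed half-plane $\Lambda^+$ bounded by it. A *flip* reflects $z_{j+1},\dots,z_n$ in $\Lambda$. It decreases none of the distances between points of the chain. By Lemma 1 below, it does not decrease $A_n$.

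We claim that for every chain $z$ there is a collinear chain whose span and value of $A_n$ are at least those of $z$. The chains that start at $z_0$ and satisfy these two inequalities form a compact set, closed under flips. Choose a member $z'$ that maximizes $\sum_{i,i'}|z'_i-z'_{i'}|^2$. If it is not collinear, its convex hull has a vertex $z'_j$ with $0<j<n$. Flip in a line that meets the hull only at this vertex. The distance between $z'_{j-1}$ and $z'_{j+1}$ increases strictly, a contradiction. This proves the claim.

A collinear chain may still double back. In that case write $z_n-z_0=be$, with $b\ge0$ and $e$ a unit vector along the chain. Some step equals $-Vhe$. Turn that step through a small angle, and translate the later points with it. This strictly increases the span and lowers $A_n$ by less than any prescribed $\eta>0$. Now apply the claim again. The span of a collinear chain is a multiple of $Vh$, so after at most $n$ rounds we reach the straight chain, having lost at most $n\eta$. Since $\eta$ is arbitrary, the theorem is reduced to the following lemma.

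LEMMA 1. *A flip does not decrease $A_n$.*

PROOF. Write $\bar x$ for the reflection of $x$ in $\Lambda$, and $\bar f(x)=f(\bar x)$. Call a bounded function $f\ge0$ *polarized* if $f\le\bar f$ on $\Lambda^+$. Each $k(\cdot-z_i)$ is polarized, because $z_i\in\Lambda^+$ and $w$ is nonincreasing. Products of polarized functions are polarized. So is $P_hf$, since for $x\in\Lambda^+$

$$P_hf(\bar x)-P_hf(x)=\int_{\Lambda^+}\big(p_h(x-y)-p_h(x-\bar y)\big)\big(\bar f(y)-f(y)\big)\,dy\ge0 .$$

Consequently the functions

$$u(x)=E_x\prod_{i<j}k(X_{(j-i)h}-z_i),\qquad v(x)=E_x\prod_{i>j}k(X_{(i-j)h}-z_i)$$

are polarized. Put $k_j=k(\cdot-z_j)$. By the Markov property and reversibility, $A_n(z)=\int(1-k_juv)\,dx$. The flip replaces $v$ by $\bar v$, and $\bar k_j=k_j$. So it changes $A_n$ by

$$\int k_ju(v-\bar v)\,dx=\int_{\Lambda^+}k_j(u-\bar u)(v-\bar v)\,dx\ge0.\qquad\blacksquare$$

**3. Bounds on the performance of paths.** The searcher *at scale* $\epsilon$ has detection rate $\epsilon^{-2}w(r/\epsilon)$ at distance $r$, and speed limit $V/\epsilon$. Its paths are called $\epsilon$-*paths*. By Brownian scaling, this is the original searcher observed in space units $1/\epsilon$ and time units $1/\epsilon^2$. By Theorem 1 and (2), in a time $h$,

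$$\begin{aligned}&\text{every $\epsilon$-path sweeps at most }\epsilon^2A(h/\epsilon^2),\\&\text{a straight one at full speed sweeps at least }\kappa h.\end{aligned}\tag{4}$$

Fix a horizon $T$. Let $\Psi$ be the set of measurable $\psi:\mathbf R^2\times[0,T]\to[0,\infty)$ with $\int\psi(x,t)\,dx\le\kappa$ for a.e. $t$, and put

$$M_t[\psi]=\exp\Big(-\int_0^t\psi(X_s,s)\,ds\Big).$$

This is the class of allocations in [17], with unit cost and constant rate $\kappa$. Let $\lambda$ be a finite measure on $[0,T]$, and let $F(X,t)\ge0$ be integrable for $\mathbf W\times\lambda$. The *loss* of a path or an allocation is

$$J[\cdot]=\iint F(X,t)\,M_t[\cdot]\,d\mathbf W\,d\lambda(t).\tag{5}$$

For example, if $F$ is the density of the target's law with respect to $\mathbf W$ and $\lambda$ is a unit mass at $T$, then $J$ is the probability of failure. Other cases appear in §6.

Let $K[\cdot]a$ denote the density of $X_T$ under the measure $a(X_0)M_T[\cdot]\,d\mathbf W$. The operator $K$ is positive and is a contraction on $L^1$. We use the same notation on other time intervals.

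Now let $\epsilon_n\to0$, and let $\gamma_n$ be an $\epsilon_n$-path with any starting point. After passing to a subsequence, the occupation measures $\mu_n=\delta_{\gamma_n(t)}(dx)\,dt$ converge vaguely to a measure $\mu=\mu_t(dx)\,dt$, where each $\mu_t$ has mass at most $1$. For $\delta>0$ define

$$\psi_\delta(x,t)=\kappa\,P_\delta\mu_t(x).$$

Then $\psi_\delta\in\Psi$. The next lemma says that these allocations do at least as well as the paths, in the limit, for every initial density.

LEMMA 2. *Let $0\le a_n\le\bar a\le1$ with $\bar a$ integrable, and let $a_n\to a$ weakly in $L^1$. Along a subsequence, $K[\gamma_n]a_n$ converges in $L^1$ to a function $u_T$, and*

$$\lim_{\delta\to0}\big\|(K[\psi_\delta]a-u_T)^+\big\|_1=0 .$$

PROOF. Let $\tau$ be the infimum of the times at which the integrated detection rate exceeds an independent unit exponential variable. Start the target with density $a_n$. Let $u_{n,t}$ be the density of $X_t$ on $\{\tau\ge t\}$, and let $\nu_n$ be the distribution of $(\tau,X_\tau)$ on $\{\tau<T\}$. The strong Markov property gives

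$$u_{n,t}=P_ta_n-\int_{s<t}p_{t-s}(\cdot-z)\,\nu_n(ds,dz).\tag{6}$$

In particular $0\le u_{n,t}\le P_ru_{n,t-r}\le1$ for $0<r\le t$.

*Step 1: the rate of detection.* Divide $[0,T)$ into equal intervals of length $h_n\sim\epsilon_n^{3/2}$. Then $h_n/\epsilon_n^2\to\infty$, while the distance $Vh_n/\epsilon_n$ traveled in one interval tends to zero. For one of these intervals $I=[t,t+h_n)$, let $H_I(x)$ be the probability of detecting during $I$ a target that is at $x$ at time $t$.

By (4), $\int H_I\le(\kappa+o(1))h_n$. For fixed $\theta>0$, the part of this integral over $|x-\gamma_n(t)|>\theta$ is $o(h_n)$, by the Gaussian bound on Brownian displacement. Also $\nu_n(I\times\mathbf R^2)=\int u_{n,t}H_I$, and $P_ru_{n,t-r}$ has Lipschitz constant at most $r^{-1/2}$. Hence, for fixed $r$ and uniformly in $I$,

$$\begin{aligned}\nu_n(I\times\mathbf R^2)&\le h_n(\kappa+o(1)),\\ \nu_n(I\times\mathbf R^2)&\le h_n\big(\kappa P_ru_{n,t-r}(\gamma_n(t))+o(1)\big)\quad\text{if }t\ge r.\end{aligned}\tag{7}$$

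Pass to a subsequence along which $\nu_n\to\nu$ vaguely. By (7), $\nu=\nu_t(dx)\,dt$, with each $\nu_t$ of mass at most $\kappa$. Define $u_t$ by (6), with $a$ and $\nu$ in place of $a_n$ and $\nu_n$.

After $P_r$ is applied to (6), the kernel is bounded, continuous, and vanishes at infinity. Since $\nu$ charges no single time, $P_ru_{n,t}(x)\to P_ru_t(x)$ locally uniformly in $(t,x)$, and the limit is continuous. Thus $0\le u_t\le P_ta\le1$. Moreover

$$\|u_{n,T}-P_ru_{n,T-r}\|_1\le\kappa r+o(1),\qquad\|u_T-P_ru_{T-r}\|_1\le\kappa r,$$

and $P_ru_{n,T-r}\le P_T\bar a$. By dominated convergence, followed by $r\to0$, we get $u_{n,T}\to u_T$ in $L^1$.

For $0<r<t$, put $N_r(t,z)=P_ru_{t-r}(z)$. As $r\downarrow0$ this decreases to a limit $N(t,z)\ge0$, and

$$N_r(t,z)-N(t,z)=\int_{t-r}^t\!\int p_{t-s}(z-z')\,\nu_s(dz')\,ds.\tag{8}$$

Detections during $I$ occur within $o(1)$ of $\gamma_n(t)$. Testing (7) against continuous functions of compact support therefore gives $\nu\le\kappa N_r\mu$ on $\{t>r\}$. Letting $r\downarrow0$,

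$$\nu_t\le\kappa N(t,\cdot)\mu_t\quad\text{for a.e. }t.\tag{9}$$

*Step 2: the local density.* The function $N$ ignores the most recent detections. We show that it nevertheless does not overstate the density near $z$. Precisely, for all $t>0$ and $z,y\in\mathbf R^2$,

$$\liminf_{\delta\to0}P_\delta u_t(z+\sqrt\delta\,y)\ge N(t,z).\tag{10}$$

Fix $k>1$, and put $r=k\delta$ and $x=z+\sqrt\delta\,y$. Then

$$P_\delta u_t(x)=P_\delta N_r(t,\cdot)(x)-\int_{t-r}^t\!\int p_{\delta+t-s}(x-z')\,\nu_s(dz')\,ds .$$

By the Lipschitz bound on $N_r$, the first term is at least $N(t,z)-(|y|+2)/\sqrt k$. In the integral the kernel is at most $1/\delta$, so the times with $t-s<\delta/k$ contribute at most $\kappa/k$. For $B>|y|$, the points with $|z'-z|>B\sqrt\delta$ contribute at most

$$\kappa k\exp\big(-(B-|y|)^2/(2k+2)\big),$$

and we choose $B$ to make this less than $1/k$. On the remaining region the kernel is at most $C(k,B)\,p_{t-s}(z-z')$. By (8), that region contributes at most $C(k,B)(N_{k\delta}(t,z)-N(t,z))$, which tends to zero with $\delta$. Letting $k\to\infty$ proves (10).

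*Step 3: comparison with an allocation.* Fix $\eta>0$, and put

$$\tilde u_t=\eta+P_\delta u_t,\qquad\chi(x,t)=P_\delta\nu_t(x)/\tilde u_t(x).$$

The function $\chi$ is bounded, and $\tilde u_t=P_t\tilde u_0-\int_0^tP_{t-s}(\chi(\cdot,s)\tilde u_s)\,ds$. The Feynman–Kac formula gives $\tilde u_T=K[\chi](\eta+P_\delta a)$. Therefore

$$\big(K[\chi]P_\delta a-P_\delta u_T\big)^+\le\min(\eta,P_{T+\delta}a).$$

By (9),

$$\int(\chi-\psi_\delta)^+dx\le\kappa\iint\Big(\frac{N(t,z)}{\eta+P_\delta u_t(z+\sqrt\delta\,y)}-1\Big)^+p_1(y)\,dy\,\mu_t(dz).$$

The bracket is at most $1/\eta$, and its positive part tends to zero by (10). Hence $\iint(\chi-\psi_\delta)^+dx\,dt\to0$. Since $P_\delta a\le1$,

$$\big\|(K[\psi_\delta]a-K[\chi]P_\delta a)^+\big\|_1\le\|a-P_\delta a\|_1+\iint(\chi-\psi_\delta)^+dx\,dt\to0 .$$

Combining these estimates with $P_\delta u_T\to u_T$ in $L^1$, we obtain

$$\limsup_{\delta\to0}\|(K[\psi_\delta]a-u_T)^+\|_1\le\int\min(\eta,P_Ta)\,dx.$$

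The right side tends to zero with $\eta$. ∎

Because $\psi_\delta$ does not depend on $a$, the comparison extends to functionals of the whole trajectory.

THEOREM 2. *For $\gamma_n$ and $\psi_\delta$ as above, and every loss of the form (5),*

$$\limsup_{\delta\to0}J[\psi_\delta]\le\liminf_{n\to\infty}J[\gamma_n].\tag{11}$$

PROOF. Let $\Pi=\prod_{i=0}^kb_i(X_{t_i})$, where $0=t_0<\dots<t_k=T$, each $b_i$ is an indicator, and $b_0$ has bounded support. Fix $t$, which we may include among the $t_i$. Then

$$\int\Pi\,M_t[\cdot]\,d\mathbf W=\int b_kK_k\cdots b_1K_1b_0\,dx,$$

where $K_i$ is $K[\cdot]$ on $[t_{i-1},t_i]$ if $t_i\le t$, and is the heat operator otherwise.

Take a subsequence realizing the lower limit of this quantity for $\gamma_n$, and apply Lemma 2 on each interval in turn. At each stage the densities for $\gamma_n$ converge in $L^1$ along a further subsequence. The excess of the density for $\psi_\delta$ over that limit tends to zero in $L^1$. Earlier excesses do not grow, because all the operators are positive contractions. Thus

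$$\limsup_\delta\int\Pi\,M_t[\psi_\delta]\,d\mathbf W\le\liminf_n\int\Pi\,M_t[\gamma_n]\,d\mathbf W .$$

By Fatou's lemma, (11) holds for $F=\Pi(X)1_S(t)$, where $S$ is any Borel set. The functions $F\ge0$ satisfying (11) form a convex cone, which is closed in $L^1(\mathbf W\times\lambda)$ because $0\le M_t\le1$. Nonnegative combinations of the functions just treated are dense among the nonnegative members of $L^1$. ∎

**4. Paths that attain the bound.** For an allocation $\psi$, let $\psi^\theta(x,t)$ be the supremum of $\psi(y,s)$ over $|y-x|<\theta$ and $|s-t|<\theta$. Call $\psi$ *regular* if it is bounded, vanishes outside some $D_R$, and for some $C_0$

$$\int\psi^\theta(x,t)\,dx\le\kappa+C_0\theta\quad\text{for all $t$ and }0<\theta\le1.\tag{12}$$

LEMMA 3. *Let $\psi$ be regular and $\epsilon$ sufficiently small. From any starting point in $D_{R+1}$ there is a random $\epsilon$-path $\gamma$, independent of the target and remaining in $D_{R+1}$, with the following property. If $\mathbb E$ denotes the average over $\gamma$, then for a function $\Delta\ge0$ of the target's trajectory,*

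$$\mathbb E\,M_t[\gamma]\le M_t[\psi]+\Delta\quad(0\le t\le T),\qquad\sup_xE_x\Delta^2\le C\epsilon^{1/5}.\tag{13}$$

*The constant $C$ does not depend on $\epsilon$ or on the starting point.*

PROOF. Put $r=\epsilon^{1/10}$ and $s=\epsilon^{2/5}$. Divide $[0,T]$ into periods $[t_j,t_{j+1}]$ of equal length $h\sim\epsilon^{9/10}$. Let $n$ be the largest integer with

$$\epsilon\big(n(r+s)+2R+2\big)/V\le h.$$

The *pattern* starts at the origin and consists of $n$ parallel legs of length $r$, spaced $s$ apart and joined at alternate ends. It is traversed at full speed. We have $n=O(\epsilon^{-1/5})$, so $ns=o(r)$. The time spent on the legs is at least $h(1-Cr)$.

Choose independent points $Z_j$, giving $Z_j$ the density $\psi^{3r}(\cdot,t_j)/(\kappa+3C_0r)$ and placing any remaining probability at the origin. In period $j$ the searcher goes to $Z_j$ and waits until time $t_j+\epsilon(2R+2)/V$. It then traverses the pattern translated by $Z_j$, and waits for the period to end.

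Let $G_j$ be the event that $|X_t-X_{t_j}|\le s/4$ throughout period $j$. Since $s^2/h\sim\epsilon^{-1/10}$, the complement of $G_j$ has probability smaller than every power of $\epsilon$. Let $H_{j,i}(z)$ be the probability of detection on leg $i$ of this period, given $X$ and $Z_j=z$. On $G_j$, it can be positive only if $X_{t_j}-z$ is at distance less than $s/2$ from leg $i$ of the pattern. For each $z$ this happens for at most one $i$, and it requires $|z-X_{t_j}|\le2r$. Put

$$\xi_j=1_{G_j}\sum_i\int H_{j,i}(z)\,dz .$$

This depends only on the increments of $X$ in period $j$, and $\xi_j\le n(r+s)s$.

The expectation of $\int H_{j,i}\,dz$ is the area swept by a straight leg. The integral itself is at most $\pi(1+\max|X_t-X_{t_j}|)^2$, so the contribution from outside $G_j$ is negligible. By (4),

$$\kappa h(1-Cr)\le E_x\xi_j\le Ch,\qquad0\le\xi_j\le C\epsilon^{3/10}.\tag{14}$$

Write $\beta_j=\psi^r(X_{t_j},t_j)$. When $|z-X_{t_j}|\le2r$ we have $\psi^{3r}(z,t_j)\ge\beta_j$. Given $X$, the probability of detection on the legs of period $j$, averaged over $Z_j$, is therefore at least $\beta_j\xi_j/(\kappa+3C_0r)$. By independence of the $Z_j$,

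$$\mathbb E\,M_{t_k}[\gamma]\le\exp\Big(-\sum_{j<k}\beta_j\xi_j/(\kappa+3C_0r)\Big).$$

The sums $Y_k=\sum_{j<k}\beta_j(\xi_j-E_x\xi_j)$ form a martingale. By (14) and Doob's inequality, $E_x\max_kY_k^2\le C\epsilon^{3/10}$. On $G_j$, the integral of $\psi(X_t,t)$ over period $j$ is at most $h\beta_j$. Hence on $\bigcap G_j$,

$$\sum_{j<k}\frac{\beta_j\xi_j}{\kappa+3C_0r}\ge\int_0^{t_k}\psi(X_t,t)\,dt-C\big(r+\max_k|Y_k|\big).$$

Times inside a period add an error of at most $Ch$. So (13) holds with $\Delta$ equal to $C(r+\max|Y_k|)$ plus the indicator that some $G_j$ fails. ∎

THEOREM 3. *For every loss of the form (5),*

$$\lim_{\epsilon\to0}\ \inf\{J[\gamma]:\gamma\text{ an $\epsilon$-path starting at the origin}\}=\inf_{\psi\in\Psi}J[\psi].$$

PROOF. Apply Theorem 2 to a sequence of paths whose losses tend to the lower limit of the infima on the left. This shows that the lower limit is at least $\inf_\Psi J$.

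For the other direction, note that $\int|M_t[\psi]-M_t[\psi']|\,d\mathbf W\le\|\psi-\psi'\|_1$. Since $F$ is integrable, $J$ is continuous in the $L^1$ norm of $\psi$. By truncation and mollification, the smooth compactly supported members of $\Psi$ are dense in that norm, and they are regular. For such a $\psi$, Lemma 3 gives

$$\mathbb E\,J[\gamma]\le J[\psi]+\iint F\min(\Delta,1)\,d\mathbf W\,d\lambda=J[\psi]+o(1).$$

Some realization of $\gamma$ does at least as well as this average. ∎

*Note.* Theorems 2 and 3 extend to a fixed finite team of searchers with sweep rates $\kappa_i$, on setting $\kappa=\sum\kappa_i$. In Lemma 2, split $\nu_n$ according to the searcher who detects first, and replace $\kappa\mu$ by $\sum\kappa_i\mu^i$. In Lemma 3, let searcher $i$ imitate $\kappa_i\psi/\kappa$, independently of the others.

**5. Searches of unlimited duration.** For a Brownian target, a fixed searcher on $[t,Lt]$ is, after rescaling, a searcher at scale $t^{-1/2}$ on $[1,L]$. The limit theorems therefore govern the late stages of any search. We first make the necessary calculation for allocations.

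For $\alpha\ge0$ let $f(s)=e^{-s/2}U(-\alpha,1,s)$, where $U$ is Tricomi's function. We use the following standard facts [12, Chapter 13]. The function $U(-\alpha,1,s)$ is smooth in $(\alpha,s)$ for $s>0$, and is $O(|\log s|)$ at $0$. It is asymptotic to $s^\alpha$ at infinity, and this relation may be differentiated. Kummer's equation reads

$$(sf')'=(s/4-\alpha-1/2)f.\tag{15}$$

LEMMA 4. *For $\alpha>0$ the derivative $f'$ has a largest zero $s_\alpha\in(0,4\alpha]$. The function*

$$m(\alpha)=2\pi s_\alpha\big(\alpha+\tfrac12-\tfrac18s_\alpha\big)\tag{16}$$

*is an increasing bijection of $(0,\infty)$ onto itself.*

PROOF. If $\tilde f$ corresponds to $\tilde\alpha$, then (15) gives

$$s(f\tilde f'-\tilde ff')=(\tilde\alpha-\alpha)\int_s^\infty f\tilde f.\tag{17}$$

Comparison with the solution $e^{-s/2}$ for parameter $0$ yields

$$se^{-s/2}(f'+f/2)=\alpha\int_s^\infty e^{-\sigma/2}f(\sigma)\,d\sigma.$$

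For large $s$ we have $f>0>f'$. If $f'$ never vanished, the last identity would give $f(s)\ge c/s$ near $0$, which is false. So $s_\alpha$ exists, and $f$ is positive and decreasing beyond it. The same identity at $s_\alpha$ gives $s_\alpha\le4\alpha$.

By (15), $f''(s_\alpha)<0$. The implicit function theorem and the bound $s_\alpha\le4\alpha$ now show that $s_\alpha$ is continuous in $\alpha$. It is strictly increasing, since $\tilde\alpha>\alpha$ and $s_{\tilde\alpha}\le s_\alpha$ would contradict (17) at $s=s_\alpha$. Finally, $m(\alpha)=2\pi\int_0^{s_\alpha}(\alpha+\frac12-\frac s4)\,ds$ has a positive integrand. It is therefore continuous and strictly increasing, with limits $0$ and $\infty$. ∎

From now on let $\alpha$ be the solution of $m(\alpha)=\kappa$. For $y\in\mathbf R^2$ define

$$f_*(y)=f\big(\max(|y|^2/2,s_\alpha)\big),\qquad g(y)=e^{|y|^2/4}f_*(y),$$

$$\phi(y)=\big(\alpha+\tfrac12-\tfrac18|y|^2\big)\,1_{\{|y|^2<2s_\alpha\}}.$$

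Then $\int\phi=\kappa$, and $f_*$ is maximal on the support of $\phi$. The function $g$ is comparable to $(1+|y|)^{2\alpha}$, and $\nabla\log g$ is bounded and Lipschitz. Put

$$\psi^*(x,t)=t^{-1}\phi(x/\sqrt t),\qquad v(t,x)=t^\alpha g(x/\sqrt t).$$

By (15), $\partial_tv+\frac12\nabla^2v=\psi^*v$ almost everywhere. Itô's formula, valid for functions with locally Lipschitz first derivatives, shows that

$$v(t,X_t)\exp\Big(-\int_1^t\psi^*(X_s,s)\,ds\Big),\qquad t\ge1,\tag{18}$$

is a martingale. Changing measure by it adds the drift $\nabla\log v$. In the variables $X_t/\sqrt t$ and $\log t$, the new process has drift $\nabla\log f_*$, and hence an invariant density $q$ proportional to $f_*^2$. So the new process carries the densities $q_t(x)=t^{-1}q(x/\sqrt t)$ into one another.

LEMMA 5. *There is a constant $c_0>0$, depending only on $\kappa$, with the following property. Let $L\ge4$, and let $\psi$ be an allocation of rate at most $\kappa$ on $[1,L]$. Let $0\le a\le1_{D_1}$ and $0\le b\le1_{D_{\sqrt L}}$, with $\int a\ge2$ and $\int b\ge L$. Then $\int b\,K[\psi]a\,dx\ge c_0L^{-\alpha}$.*

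PROOF. Define a probability $Q$ as follows. On $[2,L/2]$, run the process just described, with densities $q_t$. Choose $X_1$ and $X_L$ independently of it and of each other, with densities proportional to $a$ and $b$. Fill the two gaps with Brownian bridges. Then, $Q$-almost surely,

$$\frac{a(X_1)b(X_L)}{dQ/d\mathbf W}=\Big(\int a\Big)\Big(\int b\Big)\frac{p_1(X_2-X_1)\,p_{L/2}(X_L-X_{L/2})}{q_2(X_2)}\cdot\frac{v(2,X_2)}{v(L/2,X_{L/2})}\,e^{\int_2^{L/2}\psi^*(X_t,t)dt}.$$

The logarithm of the ratio of the values of $v$ has mean $-\alpha\log(L/4)$, by stationarity. The logarithm of the factors preceding it has mean at least $-C$. This uses $\int b\ge L$, the boundedness of $q$, and its finite second moment. Jensen's inequality gives

$$\log\int b\,K[\psi]a\ge-C-\alpha\log L+E_Q\int_2^{L/2}\psi^*(X_t,t)\,dt-E_Q\int_1^L\psi(X_t,t)\,dt .$$

For $2\le t\le L/2$, we have $E_Q\psi(X_t,t)\le\kappa\max q_t=E_Q\psi^*(X_t,t)$. On either bridge, $X_t$ is a convex combination of the independent endpoints plus an independent normal variable. Its density is therefore at most four times the larger of the suprema of the endpoint densities, hence at most $C/t$. The two bridges thus contribute at most $C$ to the last integral. ∎

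THEOREM 4. *Let the target be a standard Brownian motion whose initial distribution has unbounded support and finite moments of all orders. Let the searcher of §2 start at the origin. Write $S_\gamma(T)=E\,M_T[\gamma]$, and let $m(\alpha)=\kappa$.*

(a) *There is a path with $S_\gamma(T)\le CT^{-\alpha}$ for all $T\ge1$.*

(b) *For each $\alpha'>\alpha$ there is $c>0$ such that $S_\gamma(T)\ge cT^{-\alpha'}$ for all paths and all $T\ge1$.*

PROOF. (a) The allocation $\psi^*$ is regular on $[1,2]$. For Brownian motion at $x$ at time $1$, the growth of $g$ gives $E\,v(2,X_2)^2\le Cv(1,x)^2$. By (13), (18) and the Cauchy–Schwarz inequality, the random path of Lemma 3 on $[1,2]$ satisfies

$$\mathbb E\,E\big(v(2,X_2)M_2[\gamma]\big)\le(1+C\epsilon^{1/10})\,v(1,x)$$

for every $x$. For any given distribution of undetected targets at time $1$, some realization satisfies the integrated inequality.

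Let the searcher wait at the origin until a large time $2^{k_0}$. Then use such a realization on each interval $[2^k,2^{k+1}]$, rescaled with $\epsilon=2^{-k/2}$. The end of each piece is an admissible start for the next. The quantity $E(v(2^k,X_{2^k})M_{2^k}[\gamma])$ is finite for $k=k_0$, and it remains bounded because $\prod_k(1+C2^{-k/20})$ converges. Since $v(t,\cdot)\ge ct^\alpha$ and $S_\gamma$ is monotone, (a) follows.

(b) Choose $L\ge4$ so that $c_0L^{-\alpha}/2\pi\ge L^{-\alpha'}$. We claim that, for all sufficiently small $\epsilon$,

$$\int_{B'}K[\gamma]1_B\,dx\ge\tfrac12c_0L^{-\alpha}\tag{19}$$

for every $\epsilon$-path on $[1,L]$ and all sets $B\subset D_1$ and $B'\subset D_{\sqrt L}$ with areas at least $2$ and $L$, respectively. Otherwise take a sequence of counterexamples with $\epsilon_n\to0$, whose occupation measures converge vaguely and whose indicators converge weakly to $a$ and $b$. By Lemmas 2 and 5, the integrals have a subsequential limit of at least $\limsup_\delta\int b\,K[\psi_\delta]a\ge c_0L^{-\alpha}$. This is a contradiction.

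Put $\theta=c_0L^{-\alpha-1}/2\pi$. By (19), the subset of $D_{\sqrt L}$ on which $K[\gamma]1_B<\theta$ has area less than $L$. Its complement in that disc has area at least $2L$.

Return to the original units. Say that $(t,\beta)$ *holds* if the density of undetected targets at time $t$ is at least $\beta$ on a subset of area $2t$ of $x_0+D_{\sqrt t}$. We have shown that there is a $t_0$, independent of $x_0$ and of the path, such that for $t\ge t_0$, $(t,\beta)$ implies $(Lt,\theta\beta)$.

Targets that stay outside $D_{\rho+Vt_0}$ up to time $t_0$ cannot have been detected. They have positive probability, and their density at time $t_0$ is positive and continuous outside the closure of that disc. So $(t_0,\beta)$ holds for some distant $x_0$ and some $\beta>0$, both independent of the path. By induction,

$$S_\gamma(L^kt_0)\ge2\beta t_0(L\theta)^k\ge2\beta t_0L^{-k\alpha'}.$$

Monotonicity of $S_\gamma$ completes the proof. ∎

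**6. Examples.**

*Detection, mean time, and return.* Suppose that $X_0$ has a density and that $dX_t=b_t\,dt+dW_t$. Here $W$ is a Brownian motion in some filtration, and $b$ is progressively measurable with $\int_0^T|b_t|^2dt<\infty$ almost surely. Then the law of $X$ is absolutely continuous with respect to $\mathbf W$ (Liptser and Shiryaev [10, Theorem 7.4], applied conditionally on $X_0$). The drift may depend on the past or on hidden variables, such as an unknown course and speed.

Any loss $E\int c(\omega,t)M_t\,d\lambda(t)$ with $c\ge0$ integrable now has the form (5). One takes $F$ to be the density of the law of $X$ times $E(c\mid X)$. With $c=1$ and $\lambda$ Lebesgue measure, this is the mean time to complete the search.

Suppose instead that detection at time $t$ returns $R(\omega,t)$, which is bounded, absolutely continuous and nonincreasing in $t$, and that failure returns a constant $R_0\le R(\omega,T)$. The expected return is

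$$E\,R(\omega,0)-E\Big(\int_0^T(-\partial_tR)\,M_t\,dt+\big(R(\omega,T)-R_0\big)M_T\Big),$$

so Theorem 3 applies again. In each case, an asymptotically near-optimal path is obtained by finding a smooth near-optimal allocation and sampling from it as in Lemma 3.

*The definite range law.* Let the target have variance $\sigma^2t$ in each coordinate, and put $z=V\rho/\sigma^2$. Hamana and Matsumoto [6, Theorem 4.1] computed the growth rate of the expected Wiener sausage with constant drift. After a change of time scale, their formula is

$$\kappa=\pi\sigma^2\sum_{n=-\infty}^{\infty}(-1)^n\frac{I_n(z)}{K_n(z)},\tag{20}$$

where $I_n$ and $K_n$ are modified Bessel functions. By Theorem 1, no path has a larger long-run sweep rate.

The sausage contains a transverse segment of length $2\rho$ over every point of the range of the longitudinal coordinate. Hence $\kappa\ge2\rho V$. The difference can be large: at $z=1$, summing (20) gives $\kappa\approx4.05\,\rho V$. The allocation problem with the customary rate $2\rho V$ can therefore understate what a path achieves.

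*A stationary target.* Diffusion cannot be omitted from Theorem 3. Let the target be stationary and uniform on a unit square. Parallel legs with the definite range law detect it with probability tending to $\min(1,2\rho VT)$ as $\epsilon\to0$. The best allocation of any finite rate $m$ gives $1-e^{-mT}$, and no choice of $m$ makes these agree for all $T$. For any fixed $\sigma>0$, Theorem 3 shows that systematic search loses this advantage in the limit.

*Finite mean time to detection.* Consider the target of Theorem 4, with variance $\sigma^2t$ in each coordinate. The exponent is then determined by $m(\alpha)=\kappa/\sigma^2$. Since $U(-1,1,s)=s-1$, we have $s_1=3$ and $m(1)=27\pi/4$. Hence:

- if $\kappa>27\pi\sigma^2/4$, some path has finite mean time to detection;
- if $\kappa<27\pi\sigma^2/4$, every path has infinite mean time to detection.

The case of equality is not decided by Theorem 4. For the definite range law, (20) makes this a criterion on the single number $V\rho/\sigma^2$. In particular, $V\rho/\sigma^2>27\pi/8$ suffices for a finite mean.
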